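# Sharp Lipschitz stability of minimal points and solutions to randomly perturbed linear vector optimization problems

Claude

*Autonomous unpublished manuscript*

## Preface

We study how stable a solvable linear vector optimization problem with $m$ criteria is when its data carry a small Gaussian error of size $\sigma$. We bound the Lipschitz constant of the minimal points by a multiple of $\sigma^{-(m-1/2)}$, for every ordering cone with nonempty interior. For polyhedral cones we bound the Lipschitz constant of the solutions by a multiple of $\sigma^{-(m+1/2)}$. The bounds hold with high probability, and the remaining factors are given below. Both exponents are optimal when the constraint matrix is exact.

The problem is

$$\mathcal K-\min\ Cx\qquad\text{subject to } x\in P=\{x\in\mathbb R^d\mid Ax\le b\},\tag{$P_0$}$$

where $C$ is an $m\times d$ matrix, $A$ is an $n\times d$ matrix of rank $d$ with rows $a_i$, and $\mathcal K\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior. The set $P$ may be unbounded. With $Q=C(P)$, the **minimal points** and the **solutions** form the sets

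$$\mathrm{Min}(Q|\mathcal K)=\{y\in Q\mid Q\cap(y-\mathcal K)=\{y\}\},\qquad S=\{x\in P\mid Cx\in \mathrm{Min}(Q|\mathcal K)\}.$$

We measure stability by two constants, using the Hausdorff distance $d_H$.

- $L_M$ is the least $L\in[0,\infty]$ such that $d_H(\mathrm{Min}(Q'|\mathcal K),\mathrm{Min}(Q|\mathcal K))\le L\,d_H(Q',Q)$ for all closed sets $Q'$ at finite distance from $Q$.
- $L_S$ is the least $L\in[0,\infty]$ such that $d_H(S',S)\le L\delta$ whenever $S'$ is the solution set of $\mathcal K-\min\{f'(x)\mid x\in P'\}$. Here $P'$ is closed, $d_H(P',P)\le\delta$, $f'$ is continuous, and $|f'(x)-Cx|\le\delta$ on $P'$.

The perturbations need not be linear or convex. Thus these constants control, at the nominal parameter, every parametric family in which $(P_0)$ is embedded.

Bednarczuk [4] derived upper Hausdorff continuity of minimal points from the **containment property** (CP). For polyhedra she proved that (CP) amounts to the domination property together with the equality of minimal and weakly minimal points [4, Theorem 2.1.3]. In [5] she showed how the rate of containment governs the rate of continuity. These results leave open how large the constants are. No uniform bound exists: for $\mathcal K=\mathbb R^2_+$ the unit square has $L_M=\infty$, and $L_M$ is of order $1/\eta$ after a rotation by a small angle $\eta$.

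We therefore adopt the viewpoint of smoothed analysis, due to Spielman and Teng [16]. To **perturb** an array means to add independent $N(0,\sigma^2)$ variables to its entries, where $0<\sigma\le1$. We consider two models.

**(I)** The matrix $A$ is fixed, with $|a_i|\le1$. We obtain $b$ and $C$ by perturbing an arbitrary $\bar b$ and a matrix $\bar C$ with $\|\bar C\|\le1$. For a given $R\ge1$, let $\mathcal E$ be the event that $S\ne\emptyset$ and all vertices of $P$ have norm at most $R$.

**(II)** The matrix $A$ is also obtained by perturbation, and $|\bar a_i|\le1$, $|\bar b_i|\le1$, $\|\bar C\|\le 1$, $n\ge d$. Here $\mathcal E$ is just the event $S\neq\emptyset$, and we put $R=1$.

For $0<p\le1/2$ put

$$\Lambda=2d\ln(2n)+\ln\frac1{p\sigma}.$$

In both models we prove that, outside an event of probability $p$, the event $\mathcal E$ implies

$$L_M\le \frac{c\,\Lambda^{3m}R^{(m-1)/2}}{p\,\sigma^{m-1/2}}\quad(m\ge2),\qquad\quad L_S\le \frac{c\,\Lambda^{3m+4}R^{m/2}}{p\,\sigma^{m+1/2}}\quad(m\ge1,\ \mathcal K\text{ polyhedral}),$$

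where $c$ depends only on $m$ and $\mathcal K$. In model (I) with $\mathcal K=\mathbb R^m_+$ we construct problems attaining each bound, up to powers of $\ln(1/\sigma)$, with probability bounded away from zero. We do not claim optimality in model (II), and the bound on $L_S$ for nonpolyhedral cones remains open.

For fixed data, Deng and Yang [9] proved that the weak solutions of multicriteria linear programs are weak sharp minima. Cánovas, López, Mordukhovich and Parra [8] computed Lipschitz moduli of the epigraphical Pareto front under changes of $b$. For random data, bounds are known for Renegar's condition number of scalar programs [10], for stability radii of scalar problems over 0/1 polytopes [11], and for the number of Pareto optima of integer problems [7, 14]. We know of no earlier bound on $L_M$ or $L_S$ that is polynomial in $1/\sigma$ for $m\ge2$.

Our proofs borrow several ideas. Separating vertices by large multipliers and large slacks comes from the analysis of planar shadows by Bach, Black, Huiberts and Kafer [2] and by Bach and Huiberts [3]. Lemma 2.2 is a form of the slack estimates in [3, 13]. Pairing primal and polar cells through the volume product is a device from polytope approximation [1]. The cube in Section 4 is related to those of Goldfarb [12] and to the folding construction of [6], which was used for smoothed lower bounds in [13].

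Section 1 shows that the problem is stable when no face of $P$ is close to a change of its optimality status. Section 2 estimates how many faces are optimal for some weight in a thin set. Section 3 derives the upper bounds, and Section 4 proves that the exponents are optimal.

## 1 Containment property and Lipschitz continuity for polyhedral sets

We write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. The letter $c$ denotes positive constants depending only on $m$ and $\mathcal K$; its value may change between occurrences. Faces are always nonempty.

The interiors of $\mathcal K$ and of its dual cone $\mathcal K^*$ intersect. Otherwise some $u\ne0$ would be nonnegative on $\mathcal K$ and nonpositive on $\mathcal K^*$, which gives $u\in\mathcal K^*$ and $|u|^2\le0$. Fix a unit vector $e$ in both interiors and put

$$\Theta=\{\omega\in e^\perp\mid e+\omega\in\mathcal K^*\}.$$

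This is a compact convex neighbourhood of $0$ in $e^\perp$, and $e+\Theta$ generates $\mathcal K^*$. Let $\gamma$ be the gauge of $\Theta$. We write the weighted objectives as

$$C^T(e+\omega)=v+D\omega,\qquad v=C^Te,\quad D=C^T|_{e^\perp}.$$

A point or a face of $P$ is **optimal for** $a\in\mathbb R^d$ if it minimizes $a\cdot x$ over $P$. If a point is optimal, so is the smallest face containing it. By separation, every solution is optimal for $v+D\omega$ with some $\omega\in\Theta$.

### 1.1 Minimal points for cones with nonempty interior

Let $m\ge2$. To each face $G$ of $P$ we assign

$$s(G)=\ln\min\{\gamma(\omega)\mid G\text{ is optimal for }v+D\omega\}\in[-\infty,+\infty],$$

with $\min\emptyset=+\infty$.

**Proposition 1.1.1** *Let $S\ne\emptyset$ and $0<\eta\le1$. Suppose that $|s(G)|>\eta$ for all faces $G$. Then*

*(i) each $y\in Q$ has the form $y=z+h$, where $z\in\mathrm{Min}(Q|\mathcal K)$ and $h+c\eta|h|B\subset\mathcal K$,*

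*(ii) each $z\in\mathrm{Min}(Q|\mathcal K)$ minimizes over $Q$ some $\lambda\in e+\Theta$ with $\lambda\cdot h\ge c\eta|h|$ for all $h\in\mathcal K$,*

*(iii) $L_M\le c/\eta$.*

**Proof.** Put $t=\exp\eta$, and let $\mathcal K_\eta$ be the cone dual to $e+t\Theta$. Then $\mathcal K_\eta\subset\mathcal K$ and $e\in\mathrm{int}\,\mathcal K_\eta$. We have $e\cdot h\ge c|h|$ on $\mathcal K$, and

$$e+\omega=(1-t^{-1})e+t^{-1}(e+t\omega).$$

Hence

$$(e+\omega)\cdot h\ge c\eta|h|\quad\text{if }h\in\mathcal K_\eta,\ \omega\in\Theta,\quad\text{or if }h\in\mathcal K,\ \omega\in t^{-1}\Theta.\tag{1}$$

Let $z=Cx\in\mathrm{Min}(Q|\mathcal K_\eta)$ with $x\in P$, and let $G$ be the smallest face containing $x$. Separating $Q$ from $z-\mathrm{int}\,\mathcal K_\eta$ gives $s(G)\le\eta$, and therefore $s(G)<-\eta$. Thus $z$ minimizes over $Q$ some $\lambda\in e+t^{-1}\Theta$. By (1), $z\in\mathrm{Min}(Q|\mathcal K)$. Since $\mathrm{Min}(Q|\mathcal K)\subset\mathrm{Min}(Q|\mathcal K_\eta)$, the two sets coincide and (ii) holds.

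Let $y\in Q$. By (ii), applied to any one minimal point, the closed set $Q\cap(y-\mathcal K_\eta)$ is bounded. A point $z$ minimizing $e\cdot z$ over this set belongs to $\mathrm{Min}(Q|\mathcal K_\eta)$. Now (1), with $h=y-z$, gives (i).

To prove (iii), let $\delta=d_H(Q',Q)$. The first half of the argument is a quantitative form of [4, Theorem 2.2.1]. Take $y'\in\mathrm{Min}(Q'|\mathcal K)$ and $y\in Q$ within $\delta$ of $y'$. Write $y=z+h$ as in (i), and take $z'\in Q'$ within $\delta$ of $z$. Then $y'-z'\in h+2\delta B$, while $y'-z'\notin\mathrm{int}\,\mathcal K$. Hence $|h|\le c\delta/\eta$ and $|y'-z|\le c\delta/\eta$.

Conversely, take $z$ and $\lambda$ as in (ii), and $z'\in Q'$ within $\delta$ of $z$. Every $y'\in Q'\cap(z'-\mathcal K)$ satisfies $\lambda\cdot(z'-y')\le c\delta$, so $|z'-y'|\le c\delta/\eta$. This section of $Q'$ is therefore compact. Minimizing $e\cdot y'$ over it gives a minimal point of $Q'$ within $c\delta/\eta$ of $z$. □

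Statement (i) is the representation that characterizes (CP) in [4, Proposition 2.1.4], with a linear rate.

### 1.2 Solutions for polyhedral cones

Let $m\ge1$ and let $\mathcal K$ be polyhedral, so that $\Theta$ is a polytope. For a face $F$ of $\Theta$, possibly $\Theta$ itself, and a face $G$ of $P$, put

$$Z(F,G)=\{v'\in\mathbb R^d\mid G\text{ is optimal for }v'+D\omega\text{ for some }\omega\in F\}.$$

This is a polyhedron which does not depend on $v$. Let $U$ consist of the coordinate vectors of $\mathbb R^d$ and their negatives. For $x\in P$ put

$$g(x)=\sup\{t\mid Cx-te\in Q+\mathcal K\}.$$

**Proposition 1.2.1** *Let $S\ne\emptyset$ and $0<\eta\le1$. Suppose that $v\in Z(F,G)$ implies $v+\eta u\in Z(F,G)$, for all $F$, $G$ and $u\in U$. Then*

*(i) if $z\in S$, $x\in P$, $t\ge0$ and $Cx\in Cz+te-\mathcal K$, then $|x-z|_\infty\le t/\eta$,*

*(ii) for each $x\in P$ there is $z\in S$ with $Cx-Cz\in g(x)e+\mathcal K$ and $|x-z|_\infty\le g(x)/\eta$,*

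*(iii) $L_S\le c\sqrt d\,(1+\|C\|)/\eta$.*

**Proof.** Let $F$ be a face of $\Theta$, and let $z$ be optimal for $v+D\omega$ with some $\omega\in F$. Apply the assumption to the smallest face containing $z$. For each $u\in U$ we obtain $\omega_u\in F$ such that

$$(e+\omega_u)\cdot C(x-z)+\eta\,u\cdot(x-z)\ge0\qquad\text{for all }x\in P.\tag{2}$$

(i) Take $F=\Theta$. The first term in (2) is at most $t$, and the estimate follows. Only the optimality of $z$ for some $\omega\in\Theta$ was used. The case $t=0$ thus shows that every such $z$ belongs to $S$.

(ii) The number $g(x)$ is the value of the linear program

$$\max\{t\mid z\in P,\ C(x-z)-te\in\mathcal K\}.$$

This program is feasible. It is bounded because some weight in $e+\Theta$ is bounded below on $Q$. Let $(z,g(x))$ be a solution. By duality, $z$ is optimal for $v+D\omega$ with some $\omega$ in the face

$$F=\{\omega\in\Theta\mid(e+\omega)\cdot C(x-z)=g(x)\}.$$

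Hence $z\in S$. For this $F$ the first term in (2) equals $g(x)$, which gives the estimate.

(iii) Put $\delta_1=(1+\|C\|)\delta$. If $x\in P$, $x'\in P'$ and $|x-x'|\le\delta$, then $|f'(x')-Cx|\le\delta_1$.

Let $x'\in S'$. Take $x\in P$ within $\delta$ of $x'$, then $z$ from (ii), and then $z'\in P'$ within $\delta$ of $z$. We get

$$f'(x')-f'(z')\in(g(x)-c\delta_1)e+\mathcal K.$$

Since $x'\in S'$, this forces $g(x)\le c\delta_1$. Hence $|x'-z|\le c\sqrt d\,\delta_1/\eta$.

Conversely, let $z\in S$ and take $z'\in P'$ within $\delta$ of $z$. By (i) with $t=c\delta_1$, the closed set $\{x'\in P'\mid f'(x')\in f'(z')-\mathcal K\}$ lies within $c\sqrt d\,\delta_1/\eta$ of $z$. A minimizer of $e\cdot f'$ over this set belongs to $S'$. □

## 2 Optimal faces for thin sets of weights

In both models $v$, $D$ and $(A,b)$ are independent. The vector $v$ is Gaussian with covariance $\sigma^2I$. So is $D$, written in an orthonormal basis of $e^\perp$, and its mean has Frobenius norm at most $\sqrt m$.

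A **basis** is a set $I$ of $d$ indices with $A_I$ invertible, and we put $x_I=A_I^{-1}b_I$. Almost surely each vertex of $P$ has exactly $d$ active constraints. The faces containing a vertex $x_I$ then correspond to the subsets $J\subset I$. Such a face has dimension $d-|J|$, and it is optimal for $a$ exactly when $-a\in\mathrm{cone}\{a_j\mid j\in J\}$. There are at most $(2n)^d$ faces.

We shall use

$$d\le\Lambda,\qquad \ln(2n)\le\Lambda,\qquad d\,(2n)^d\exp(-\Lambda)\le p,\tag{3}$$

and we put $\theta=\sigma/(4\Lambda)$.

### 2.1 Gaussian estimates

**Lemma 2.1** *Let $X$ be Gaussian in $\mathbb R^N$, $N\le m\Lambda$, with mean $\bar x$ and covariance $\sigma^2I$. Suppose that either $Tx=x+h$ with $|h|\le c\sigma\Lambda^{-1/2}$, or $Tx=\exp(s)x$ with $|s|\le\theta$ and $|\bar x|\le\sqrt m$. Then, for every Borel set $E$,*

$$\Pr(X\in E)\le c\Pr(X\in TE)+2\exp(-\Lambda).$$

**Proof.** Write $Tx=(1+\varepsilon)x+h$, $X=\bar x+\sigma\xi$ and $a=(\varepsilon\bar x+h)/\sigma$. Then $|\varepsilon|\le1/(2\Lambda)$ and $|a|\le c\Lambda^{-1/2}$. By a change of variables, $\Pr(X\in TE)=\mathbb E[1_E(X)\exp W]$, where

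$$W=N\ln(1+\varepsilon)-(\varepsilon+\varepsilon^2/2)|\xi|^2-(1+\varepsilon)\,a\cdot\xi-|a|^2/2.$$

Outside an event of probability $2\exp(-\Lambda)$ we have $|\xi|^2\le c\Lambda$ and $a\cdot\xi\le|a|\sqrt{2\Lambda}$. There $W\ge-c$. □

**Corollary 2.1** *Let $X$ be as in Lemma 2.1. Let $T_sx=x+su$ with $|u|=1$, or let $T_sx=\exp(s)x$ and $|\bar x|\le\sqrt m$. Suppose that a Borel function $t:\mathbb R^N\to[-\infty,\infty]$ satisfies $t(T_sx)=t(x)-s$. Then, for $0<\eta\le\theta$,*

$$\Pr(|t(X)|\le\eta)\le c\,\frac\eta\theta\,\Pr(|t(X)|\le2\theta)+2\exp(-\Lambda).$$

**Proof.** For $E=\{|t|\le\eta\}$ we have $T_sE=\{|t+s|\le\eta\}$. Apply Lemma 2.1 and average over $s\in[-\theta,\theta]$. □

**Lemma 2.2** *Let $\xi_j$ be at most $n$ independent Gaussian variables of variance $1$, with arbitrary means. Then*

$$\Pr(\text{all }\xi_j\ge0)\le c\Pr(\text{all }\xi_j\ge\Lambda^{-3/2})+\exp(-\Lambda).$$

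**Proof.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $H=-\ln\Phi$. We use the Mills inequality $\phi(z)\le(1+|z|)\Phi(-|z|)$.

For $z\le0$ it gives $|H'|\le1+|z|\le cH$, since $H\ge\ln2+z^2/2$. For $z\ge0$ it gives $|H'|\le2\phi\le2(1+z)H$. Moreover, $2\phi(z)\le1/n$ for $z\ge\sqrt{2\ln(2n)}$. Hence $|H'|\le c\sqrt\Lambda\,(H+1/n)$ on the whole line.

The function

$$Y(t)=1-\ln\Pr(\text{all }\xi_j\ge t)=1+\sum_jH(\mathbb E\xi_j-t)$$

therefore satisfies $Y'\le c\sqrt\Lambda\,Y$. We may assume that $Y(0)\le1+\Lambda$, since otherwise there is nothing to prove. Then

$$Y(\Lambda^{-3/2})-Y(0)\le(1+\Lambda)(\exp(c/\Lambda)-1)\le c.\qquad\square$$

### 2.2 A packing inequality

The square root in the next lemma is the source of the half-integer exponents. We use the following known fact [15, Section 10.7]: if $T\subset\mathbb R^k$ is a convex body with $0$ in its interior and $T^\circ$ is its polar, then $\mathrm{vol}\,T\cdot\mathrm{vol}\,T^\circ$ is at least a positive constant depending only on $k$.

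**Lemma 2.3** *Let $1\le k\le m$ and $0<\rho\le V$, and let $\Omega\subset cB\subset\mathbb R^k$ be compact. Let $\varphi_1,\dots,\varphi_N$ be affine functions with gradients $y_i$, $|y_i|\le V$. Suppose that there are points $\omega_i\in\Omega$ with*

$$g_{ij}:=\varphi_i(\omega_i)-\varphi_j(\omega_i)\ge\rho\qquad\text{for }j\ne i.$$

*Then, with $r=\sqrt{\rho/V}$,*

$$N\le c\,(V/\rho)^{k/2}\,\mathrm{vol}(\Omega+rB)^{1/2}.$$

**Proof.** Put

$$T_i=\{\xi\in rB\mid(y_j-y_i)\cdot\xi\le g_{ij}\text{ for }j\ne i\}.$$

On $\omega_i+T_i$ the function $\varphi_i$ is the largest of the $\varphi_j$. These sets thus have disjoint interiors, and

$$\sum_i\mathrm{vol}\,T_i\le\mathrm{vol}(\Omega+rB).\tag{4}$$

The polar $T_i^\circ$ is the convex hull of $r^{-1}B$ and the points $(y_j-y_i)/g_{ij}$. Define affine functions

$$\psi_i(y)=y\cdot\omega_i-\varphi_i(\omega_i)-\tfrac V2|\omega_i|^2.$$

They are distinct, because the $\omega_i$ are distinct. For $l\ne i$, $w=\omega_l-\omega_i$ and $y=y_i+V\omega_i+\zeta$, direct computation gives

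$$\psi_i(y)-\psi_l(y)=g_{li}+\tfrac V2|w|^2-\zeta\cdot w.\tag{5}$$

We claim that (5) is nonnegative for $\zeta\in\frac\rho2T_i^\circ$. It suffices to check the generators of this convex hull. If $|\zeta|\le\rho/(2r)$, then

$$\zeta\cdot w\le\tfrac12\sqrt{\rho V}\,|w|\le\rho+\tfrac V2|w|^2.$$

Next, $\varphi_j(\omega_l)\le\varphi_l(\omega_l)$ gives $(y_j-y_i)\cdot w\le g_{li}+g_{ij}$. Hence, for $\zeta=\frac\rho2(y_j-y_i)/g_{ij}$,

$$\zeta\cdot w\le\tfrac12g_{li}+\tfrac12\rho\le g_{li}.$$

This proves the claim. Consequently the sets $y_i+V\omega_i+\frac\rho2T_i^\circ$ have disjoint interiors. They lie in $cVB$, so

$$\sum_i\mathrm{vol}\,T_i^\circ\le c\,(V/\rho)^k.\tag{6}$$

Finally, $N\le c\sum_i(\mathrm{vol}\,T_i\cdot\mathrm{vol}\,T_i^\circ)^{1/2}$. The Cauchy–Schwarz inequality, with (4) and (6), completes the proof. □

### 2.3 The expected number of faces

In model (I) we call a face **admissible** if it has a vertex of norm at most $R$. In model (II) all faces are admissible. On $\mathcal E$, every face is admissible in both models.

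**Proposition 2.3.1** *Let $H:\mathbb R^k\to\mathbb R^d$ be either $D$, with $k=m-1\ge1$, or the map $(\omega,t)\mapsto D\omega+tu$, with $k=m$ and a fixed unit vector $u$. Let $\Omega\subset cB\subset\mathbb R^k$ be a fixed compact set with $\mathrm{vol}(\Omega+4\theta B)\le c\theta$. Then the expected number of admissible faces that are optimal for $v+H\omega$ with some $\omega\in\Omega$ is at most*

$$c\,\Lambda^{3k+1/2}R^{k/2}\sigma^{-k+1/2}.$$

**Proof.** If a face of dimension greater than $k$ is optimal for $v+H\omega$, then $v$ lies in the sum of the range of $H$ and the span of fewer than $d-k$ rows of $A$. This has probability zero. A vertex lies in at most $c\Lambda^k$ faces of dimension at most $k$. It therefore suffices to show that the expected number $\nu$ of admissible vertices optimal for some $\omega\in\Omega$ satisfies

$$\nu\le c\,\Lambda^{2k+1/2}R^{k/2}\sigma^{-k+1/2}.\tag{7}$$

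Put $\alpha=\sigma\Lambda^{-2}$ and $\beta=\sigma\Lambda^{-3/2}$.

*Model (I).* Call a basis $I$ **good** if

- $|x_I|\le R$,
- $b_j-a_j\cdot x_I\ge\beta$ for all $j\notin I$,
- $-(v+H\omega_I)=\sum_{i\in I}\mu_ia_i$ for some $\omega_I\in\Omega$, with all $\mu_i\ge\alpha$.

The bases counted by $\nu$ are those satisfying these conditions with $0$ in place of $\alpha$ and $\beta$.

Fix $I$ and condition on $H$ and $b_I$. The second condition depends only on the remaining $b_j$, and the third only on $v$. Apply Lemma 2.2 to the second. To the third apply Lemma 2.1 with the translation $h=-\alpha\sum_{i\in I}a_i$. We obtain

$$\Pr(I\text{ is counted})\le c\Pr(I\text{ is good})+c\exp(-\Lambda).$$

By (3), the last terms add up to at most $c$.

Let $I\ne J$ be good. Some index of $I$ is not in $J$, so

$$(v+H\omega_I)\cdot(x_J-x_I)=\sum_{i\in I}\mu_i(b_i-a_i\cdot x_J)\ge\alpha\beta.$$

Lemma 2.3 thus applies to the functions $\varphi_I(\omega)=-(v+H\omega)\cdot x_I$, with $\rho=\alpha\beta$ and $V=(1+\|H\|)R$. Here $r\le4\theta$, and $\mathbb E(1+\|H\|)^{k/2}\le c\Lambda^{k/4}$. The expected number of good bases is at most

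$$c\,(R\Lambda^4/\sigma^2)^{k/2}\,\theta^{1/2},\tag{8}$$

which gives (7).

*Model (II).* Fix $I$. Outside an event of probability $2d\exp(-\Lambda)$, each row $(a_i,b_i)$, $i\in I$, has norm at most $c\sqrt\Lambda$, and each $a_i$, $i\in I$, is at distance at least $\sigma\exp(-\Lambda)$ from the span of the other rows of $A_I$. In that case $|x_I|\le\exp(c\Lambda)$. By (3), the exceptional bases contribute at most $c$ to $\nu$.

Divide the remaining bases into at most $c\Lambda$ classes, according to

$$2^l\le(1+|x_I|^2)^{1/2}<2^{l+1}.$$

Condition on $H$ and on the rows $(a_i,b_i)$, $i\in I$. The slacks $b_j-a_j\cdot x_I$, $j\notin I$, are then independent Gaussian variables of variance $\sigma^2(1+|x_I|^2)$. The translation $h$ still has norm at most $c\sigma\Lambda^{-1/2}$.

The preceding argument now applies within class $l$, with $2^{l+1}$ in place of $R$ and $2^l\beta$ in place of $\beta$. The factor $2^l$ cancels in $V/\rho$. Each class therefore obeys (8) with $R=1$, and summation gives (7). □

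## 3 Lipschitz continuity under random perturbations of the data

### 3.1 Minimal points

**Theorem 3.1.1** *Let $m\ge2$, and let $\mathcal K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior. Consider model (I) or (II), let $0<p\le1/2$, and put*

$$T=c\,p^{-1}\Lambda^{3m}R^{(m-1)/2}\sigma^{-(m-1/2)},$$

*with $c=c(m,\mathcal K)$ sufficiently large. Outside an event of probability $p$, the event $\mathcal E$ implies that*

*(i) $Q$ has the containment property with a linear rate:*

$$y+T^{-1}\mathrm{dist}(y,\mathrm{Min}(Q|\mathcal K))\,B\subset\mathrm{Min}(Q|\mathcal K)+\mathcal K\qquad\text{for }y\in Q,$$

*(ii) $L_M\le T$.*

**Proof.** Condition on $A$, $b$ and $v$, and fix an admissible face $G$. Replacing $D$ by $\exp(s)D$ decreases $s(G)$ by $s$. By Corollary 2.1, for $\eta\le\theta$,

$$\Pr(|s(G)|\le\eta)\le c\,\frac\eta\theta\Pr(|s(G)|\le2\theta)+2\exp(-\Lambda).$$

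If $|s(G)|\le2\theta$, then $G$ is optimal for $v+D\omega$ with some $\omega$ in

$$\Omega=\{\omega\in e^\perp\mid\exp(-2\theta)\le\gamma(\omega)\le\exp(2\theta)\}.$$

Since $\gamma$ is Lipschitz, $\mathrm{vol}(\Omega+4\theta B)\le c\theta$. Sum over $G$ and remove the conditioning. By (3) and Proposition 2.3.1 with $k=m-1$,

$$\Pr(|s(G)|\le\eta\text{ for some admissible }G)\le c\eta\,\Lambda^{3m}R^{(m-1)/2}\sigma^{-(m-1/2)}+cp.$$

Choose $\eta=p\,\Lambda^{-3m}R^{-(m-1)/2}\sigma^{m-1/2}$, which is at most $\theta$. Proposition 1.1.1 gives (i) and (ii) outside an event of probability $cp$. Replacing $p$ by $p/c$ changes $T$ only by a constant factor. □

The exceptional event depends only on the nominal problem. Outside it, on $\mathcal E$, every closed-valued multifunction $\Gamma$ with $\Gamma(u_0)=Q$ satisfies

$$d_H\big(\mathrm{Min}(\Gamma(u)|\mathcal K),\mathrm{Min}(\Gamma(u_0)|\mathcal K)\big)\le T\,d_H(\Gamma(u),\Gamma(u_0)).$$

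### 3.2 Solutions

**Theorem 3.2.1** *Let $m\ge1$, and let $\mathcal K\subset\mathbb R^m$ be a pointed polyhedral cone with nonempty interior. Consider model (I) or (II), let $0<p\le1/2$, and put*

$$T=c\,p^{-1}\Lambda^{3m+4}R^{m/2}\sigma^{-(m+1/2)},$$

*with $c=c(m,\mathcal K)$ sufficiently large. Outside an event of probability $p$, the event $\mathcal E$ implies that*

*(i) $\mathrm{dist}(x,S)\le T\,g(x)$ for all $x\in P$,*

*(ii) $L_S\le T$.*

**Proof.** Condition on $A$, $b$ and $D$. Fix a face $F$ of $\Theta$, an admissible face $G$, and $u\in U$. Put

$$t(v)=\sup\{t\mid v+tu\in Z(F,G)\},\qquad\sup\emptyset=-\infty.$$

Then $t(v+su)=t(v)-s$, so Corollary 2.1 applies.

If $v\in Z(F,G)$ but $v+\eta u\notin Z(F,G)$, convexity gives $0\le t(v)\le\eta$. If $|t(v)|\le2\theta$, then $G$ is optimal for $v+D\omega+tu$ with some $(\omega,t)$ in

$$\Omega=\Theta\times[-2\theta,2\theta].$$

Sum over $F$, $G$ and the $2d$ vectors $u$, and use (3) and Proposition 2.3.1 with $k=m$. For $\eta\le\theta$, the probability that the implication assumed in Proposition 1.2.1 fails for some admissible face is at most

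$$c\eta\,\Lambda^{3m+3}R^{m/2}\sigma^{-(m+1/2)}+cp.$$

Choose $\eta=p\,\Lambda^{-3m-3}R^{-m/2}\sigma^{m+1/2}$. Outside a further event of probability $p$ we have $\sqrt d\,(1+\|C\|)\le c\Lambda$. Apply Proposition 1.2.1 and replace $p$ by $p/c$. □

## 4 Multiobjective optimization problems and optimality of the exponents

In this section $\mathcal K=\mathbb R^m_+$, and the constants in $O(\cdot)$ depend only on $m$.

**Theorem 4.1** *For every $m$ there are $p_0>0$ and $R\ge1$ such that the following holds for all sufficiently small $\sigma$.*

*(i) If $m\ge2$, there are data in model (I) for which, with probability at least $p_0$, the event $\mathcal E$ holds and*

$$L_M\ge\sigma^{-(m-1/2)}\ln^{-5m}(1/\sigma).$$

*(ii) If $m\ge1$, there are data in model (I) for which, with probability at least $p_0$, the event $\mathcal E$ holds and*

$$L_S\ge\sigma^{-(m+1/2)}\ln^{-5m}(1/\sigma).$$

*In both cases $d\le c\ln(1/\sigma)$ and $n\le1/\sigma$.*

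For these data and fixed $p$ we have $\Lambda=O(\ln^2(1/\sigma))$. Hence neither exponent of Section 3 can be lowered in model (I), even at the cost of a larger power of $\Lambda$.

### 4.1 Construction

Put $\ell=m-2$ for (i) and $\ell=m-1$ for (ii). Let $h$ be the largest integer with $2^hh^5\le1/\sigma$, so that $h$ is of order $\ln(1/\sigma)$. Put

$$q=\tfrac12(1-1/h),\qquad\Delta=3\sqrt{\sigma h},\qquad N=2^{(h-1)\ell},\qquad\eta=\sigma\Delta/N.$$

Then

$$1/\eta\ge c\,\sigma^{-\ell-3/2}h^{-5\ell-1/2}.\tag{9}$$

Moreover, $\sigma h^2\le2^{-h}h^{-3}$, whereas

$$q^j-\sum_{i>j}q^i\ge\frac{q^h}h\ge\frac{2^{-h}}{4h}\qquad\text{for }j\le h.\tag{10}$$

The unperturbed feasible set is the product of a polygon and $\ell$ copies of a deformed cube. The polygon, in the variables $(w_1,w_2)$, is given by

$$w_2\le1,\qquad t_jw_1-w_2\le t_j^2/2,\qquad\text{where }t_j=j\Delta,\ j\in\mathbb Z,\ |t_j|\le1.$$

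The cube, in the variables $z_1,\dots,z_h$ and with $z_{h+1}=0$, is given by

$$\pm z_j-z_{j+1}\le q^j,\qquad j=1,\dots,h.$$

Let $z^i$ denote the variables of the $i$-th cube. The unperturbed criteria are

$$f_0=10m\sigma\,w_2+\sum_{i=1}^\ell\Big(2z^i_1+\sum_{j=2}^hq^{j-1}z^i_j\Big),\qquad f_i=-z^i_1\quad(1\le i\le\ell).$$

In case (i) we add the criterion $f_*=w_1$.

The rows of $A$ and the norm of $\bar C$ are bounded by a constant. Dividing $A$, $b$ and $C$ by that constant gives the normalization of model (I). This leaves $P$ unchanged, divides $\sigma$ by a constant, and changes $L_M$ and $L_S$ by at most a constant factor. We may therefore work with the data above.

Let $\sigma\xi$ and $\sigma\xi'$, with $\xi,\xi'\in\mathbb R^{\ell+1}$, be the errors in the coefficients of $w_1$ and $w_2$ in $f_0,\dots,f_\ell$. We condition on all errors except $\xi$. We assume that $|\xi'|\le1$ and that all the other conditioned errors are at most $\sigma h$ in absolute value. This event has probability at least $c$.

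On this event $P$ lies in a ball of radius $c$. Since $\Delta^2/2>2\sigma h$, the point with $w_1=t_j$ on the $j$-th line of the polygon satisfies the other polygon constraints strictly. That line therefore carries an edge $E_j$ with direction $(1,t_j)$.

**Lemma 4.1** *Let $\varepsilon\in\{\pm1\}^{h-1}$. In each perturbed cube, the constraints with left-hand sides $\varepsilon_jz_j-z_{j+1}$, $j<h$, are active on an edge. Its direction $u^\varepsilon$ is given by $u_1=1$, $u_{j+1}=\varepsilon_ju_j$. This edge is optimal for every $\varphi\in\mathbb R^h$ with $\varphi\cdot u^\varepsilon=0$ and $\varphi_j=q^{j-1}+O(\sigma h)$ for $j\ge2$.*

**Proof.** Append either sign $\varepsilon_h$. Before perturbation the corresponding basic solution satisfies $z_j=\varepsilon_j(q^j+z_{j+1})$. The opposite constraints have slacks $2(q^j+z_{j+1})$, which are bounded below by (10). The perturbation changes these slacks by $O(\sigma h^2)$. Both basic solutions thus remain nondegenerate vertices, and they span the required edge.

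Define $\mu_h=0$ and $\mu_{j-1}=\varphi_j+\varepsilon_j\mu_j$ for $j=h,\dots,2$. By (10), $\mu_j>0$ for $j<h$. The linear form

$$\varphi\cdot z+\sum_{j<h}\mu_j(\varepsilon_jz_j-z_{j+1})$$

does not involve $z_2,\dots,z_h$, and it vanishes at $u^\varepsilon$. Hence it is zero, which proves optimality. □

From now on $\varepsilon=(\varepsilon^1,\dots,\varepsilon^\ell)$ selects one such edge in each cube, and $E^\varepsilon$ is the product of these edges. There are $N$ choices of $\varepsilon$.

Consider weights $\lambda=(1,\lambda_1,\dots,\lambda_\ell)$ for the perturbed criteria $f_0,\dots,f_\ell$. In case (i) we give $f_*$ the weight zero. Requiring the weighted objective to be constant along each selected edge gives a linear system for $\lambda_1,\dots,\lambda_\ell$, with matrix $I+O(\sigma h^2)$. Its solution $\lambda(\varepsilon)$ does not depend on $\xi$ and satisfies

$$\lambda_i(\varepsilon)=2+\sum_{j=2}^hq^{j-1}u_j^{\varepsilon^i}+O(\sigma h^2)\in[1/2,4].$$

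By Lemma 4.1, $E^\varepsilon$ is optimal in the product of the cubes for this weight. By (10), distinct points $\lambda(\varepsilon)$ are at distance at least $r_0=2^{-h}/(4h)$.

On the polygon the weighted objective is

$$\sigma\big((\lambda(\varepsilon)\cdot\xi)\,w_1+\pi_\varepsilon w_2\big),\qquad\pi_\varepsilon=10m+\lambda(\varepsilon)\cdot\xi'\in[6m,14m].$$

Its slope along $E_j$ is

$$\varrho(j,\varepsilon)=\sigma\big(\lambda(\varepsilon)\cdot\xi+t_j\pi_\varepsilon\big).$$

**Lemma 4.2** *With conditional probability at least $c$, there are $\varepsilon$ and $j$ with $|t_j|\le1/2$ and $0<\varrho(j,\varepsilon)\le\eta$.*

**Proof.** Let $X_\varepsilon$ be the indicator that such a $j$ exists for $\varepsilon$. This means that $\lambda(\varepsilon)\cdot\xi$ belongs to a union $W_\varepsilon$ of intervals of length $\Delta/N$. Their spacing is $\pi_\varepsilon\Delta$, and they extend across $[-1,1]$. Since $1\le|\lambda(\varepsilon)|\le c$, we get $\mathbb EX_\varepsilon\ge c/N$.

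A Gaussian variable with any mean and standard deviation $s$ belongs to $W_\varepsilon$ with probability at most $cN^{-1}(1+\Delta/s)$. Given $\lambda(\varepsilon)\cdot\xi$, the variable $\lambda(\varepsilon')\cdot\xi$ has standard deviation

$$\mathrm{dist}(\lambda(\varepsilon'),\mathbb R\lambda(\varepsilon))\ge c\,|\lambda(\varepsilon')-\lambda(\varepsilon)|.$$

The inequality holds because both weights are bounded and have first coordinate $1$.

The weights are $r_0$-separated in a bounded set of dimension $\ell$. Summing over dyadic distances gives

$$\sum_{\varepsilon'\ne\varepsilon}|\lambda(\varepsilon')-\lambda(\varepsilon)|^{-1}\le c\,r_0^{-\ell}\ln(1/r_0)\le cNh^{\ell+1}.$$

For $X=\sum_\varepsilon X_\varepsilon$ we obtain

$$\mathbb EX^2\le c\,(1+\Delta h^{\ell+1})\,\mathbb EX\le c\,\mathbb EX.$$

As $\mathbb EX\ge c$, it follows that $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge c$. □

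### 4.2 Proof of Theorem 4.1

We discard the event $|\xi|>h$, whose probability tends to zero. Take $j$ and $\varepsilon$ from Lemma 4.2, and write $\lambda=\lambda(\varepsilon)$ and $\varrho=\varrho(j,\varepsilon)$.

The slope along $E_{j-1}$ is $\varrho-\sigma\pi_\varepsilon\Delta<0$. The left endpoint $w^0$ of $E_j$ is therefore optimal in the polygon, and the $\ell$-dimensional face $G=\{w^0\}\times E^\varepsilon$ is optimal for $C^T\lambda$.

Let $x_0$ be the centre of $G$. For small $s>0$ put $x_s=x_0+s(1,t_j,0)\in P$. Then

$$\lambda\cdot Cx_s=\min_{y\in Q}\lambda\cdot y+\varrho s.\tag{11}$$

Put $\delta=2\varrho s$. Let $e_0$ and $e_*$ be the coordinate vectors of the outcome space corresponding to $f_0$ and $f_*$.

*Proof of (ii).* As in the proof of Proposition 2.3.1, almost surely $S$ is contained in the union of the faces of dimension at most $m-1=\ell$. Of these only $G$ contains $x_0$. Hence $\mathrm{dist}(x_s,S)\ge s$ for small $s$.

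Choose a continuous function $\chi:P\to[0,1]$ with $\chi(x_s)=1$ which vanishes outside $x_s+\frac s2B$. Put $f'(x)=Cx-\delta\chi(x)e_0$. By (11), every minimizer of $\lambda\cdot f'$ over $P$ lies in that ball. Such a minimizer exists, and it solves the perturbed problem because all coordinates of $\lambda$ are positive. Thus

$$L_S\ge\frac{s/2}{\delta}\ge\frac1{4\eta},$$

and (9) gives (ii).

*Proof of (i).* Let $\Pi$ delete the coordinate $0$ of the outcome space. The map $\Pi C$ sends the $\ell+1$ edge directions of $E_j\times E^\varepsilon$ to $e_*$ and to the negatives of the other coordinate vectors, with errors $O(\sigma h^2)$. Thus $Y=C(E_j\times E^\varepsilon)$ is a parallelepiped of dimension $m-1$ with a unique normal $\tilde\lambda$ satisfying $\tilde\lambda_0=1$.

The inner products of $\lambda$ with the images under $C$ of the edge directions are $\varrho,0,\dots,0$. It follows that

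$$|\tilde\lambda-\lambda|\le c\varrho,\qquad\tilde\lambda_*=-\varrho\,(1+O(\sigma h^2))<0.$$

For the weight $\tilde\lambda$, Lemma 4.1 still applies to each cube, and the coefficient of $w_2$ remains positive. Hence $Y$ minimizes $\tilde\lambda\cdot y$ over $Q$.

The nonzero vector $e_*+|\tilde\lambda_*|e_0\in\mathcal K$ is parallel to $Y$, so no relative interior point of $Y$ is minimal. Every $y\in Q$ with $\Pi y\in\mathrm{int}\,\Pi Y$ belongs to $\mathrm{ri}\,Y+\mathbb R_+e_0$, and so it is not minimal either. Consequently, for small $s$,

$$\mathrm{dist}(Cx_s,\mathrm{Min}(Q|\mathcal K))\ge\mathrm{dist}(\Pi Cx_s,\partial\,\Pi Y)\ge s/2.$$

Put $y'=Cx_s-\delta e_0$ and $Q'=\mathrm{conv}(Q\cup\{y'\})$. Then $d_H(Q',Q)\le\delta$. By (11), $y'$ is the unique minimizer of the nonnegative weight $\lambda$ over $Q'$, so $y'\in\mathrm{Min}(Q'|\mathcal K)$. Therefore

$$L_M\ge\frac{s/2-\delta}{\delta}\ge\frac1{4\eta}-1,$$

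and (9) gives (i). □

The set $Q'$ is a polytope. Thus the exponent $m-1/2$ remains optimal even if only polyhedral perturbations of $Q$ are allowed.

## References

[1] Arya S., da Fonseca G.D., Mount D.M., Optimal area-sensitive bounds for polytope approximation, Proceedings of the 28th Symposium on Computational Geometry (2012), 363–372

[2] Bach E., Black A.E., Huiberts S., Kafer S., Beyond smoothed analysis: analyzing the simplex method by-the-book, arXiv:2510.21613

[3] Bach E., Huiberts S., Optimal smoothed analysis of the simplex method, arXiv:2504.04197

[4] Bednarczuk E., Stability analysis for parametric vector optimization problems, Research Report RB/25/2001, Systems Research Institute, Polish Academy of Sciences, Warsaw 2001

[5] Bednarczuk E., Upper Hölder continuity of minimal points, Journal of Convex Analysis 9 (2002), 327–338

[6] Ben-Tal A., Nemirovski A., On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001), 193–205

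[7] Brunsch T., Röglin H., Improved smoothed analysis of multiobjective optimization, arXiv:1111.1546

[8] Cánovas M.J., López M.A., Mordukhovich B., Parra J., Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization, arXiv:1907.09985

[9] Deng S., Yang X.Q., Weak sharp minima in multicriteria linear programming, SIAM Journal on Optimization 15 (2004), 456–460

[10] Dunagan J., Spielman D.A., Teng S.-H., Smoothed analysis of condition numbers and complexity implications for linear programming, Mathematical Programming 126 (2011), 315–350

[11] Friedlander M.P., Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584

[12] Goldfarb D., On the complexity of the simplex method, in: Advances in Optimization and Numerical Analysis, Kluwer, Dordrecht 1994, 25–38

[13] Huiberts S., Lee Y.T., Zhang X., Upper and lower bounds on the smoothed complexity of the simplex method, arXiv:2211.11860

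[14] Moitra A., O'Donnell R., Pareto optimal solutions for smoothed analysts, arXiv:1011.2249

[15] Schneider R., Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press 2014

[16] Spielman D.A., Teng S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, Journal of the ACM 51 (2004), 385–463
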